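# Extremal Screening Enables Sparse Causal Discovery without Subset Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Fisher information recovers a nonlinear additive noise model on $p$ nodes by comparing all candidate parent sets, which takes about $p^{d+1}$ score evaluations at indegree $d$. Sparse parity suggests that this cost is unavoidable when parents interact. We show that $d$ can be replaced in the exponent by the *extremal order* $r$, a property of where a mechanism attains its extreme values. The order is one for linear, polynomial, strictly monotone, additive and product mechanisms, and on an open dense set of bounded continuous functions.

For compact nonparametric classes with a bounded signal envelope, $O(\log p)$ samples reduce the candidate parent sets of each node to a list of constant length. This requires neither faithfulness nor a bound on the outdegree. Under the Fisher ordering margin, the graph is then recovered in time $O(p^{r+1}\log p)$. For bounded mechanisms and unknown light-tailed noise, no ordering margin is needed. The parents of any single node are found in time $O(p^r\log p)$, and for $r=1$ the whole graph is found in strongly subquadratic time. The exponent $r$ per node is optimal for statistical query algorithms.

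## 1 Introduction

A bound on the indegree allows a directed acyclic graph (DAG) to be learned from far fewer samples than nodes. This is well understood for linear models (Gao et al., 2022; Oh et al., 2025). Kang et al. (2026) extend it to nonlinear additive noise models (ANMs) through Fisher Information Completion Search (FiCS), at the cost of examining every subset of $d$ nodes. They propose, as future work, a screening step that retains the true parent set. Subset search is already avoidable in equal-variance linear Gaussian models (Daskalakis et al., 2025; Shin et al., 2026). Is it avoidable when each node is an unknown, nonadditive function of its parents?

There are two obstacles. Parents may be informative only jointly, as in a parity function. Moreover, a parent may have arbitrarily many proxies, each more strongly associated with the target than the parent itself. Guarantees for forward selection usually exclude these cases by an assumption on the joint law.

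We address both through *extremal screening*. A typical continuous mechanism approaches an extreme value only if some parent avoids an interval or becomes large. Each variable also has its own noise, which puts it in any given interval with probability bounded below. Conditioning on an event of constant probability can therefore push only a constant number of variables below that floor. Listing those variables finds a parent, and repeating the step finds them all.

The paper makes three contributions.

- **Forward Fisher completion.** We define the extremal order $r$ and show that it is generically one. A nondescendant set that omits a parent can always be improved by adding at most $r$ parents (Theorem 1).
- **Lists of constant length.** Screening retains every parent set among $O(1)$ candidates (Theorem 2). Under the FiCS ordering margin, this gives recovery from $O(\log p)$ samples in time $O(p^{r+1}\log p)$, without Stein regularity of the local marginals (Theorem 3).
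- **Recovery without an ordering.** For bounded mechanisms and light-tailed noise, screening lists only ancestors. Each node can be treated separately, even among hidden variables, and the total time is subquadratic when $r=1$ (Theorem 4). The exponent per node is optimal for statistical queries (Proposition 3).

## 2 Related Work

**Nonlinear models and forward search.** Identifiability of nonlinear ANMs is classical (Peters et al., 2014). Gao et al. (2020) and Zhu et al. (2023) avoid subset search but estimate full-dimensional functions, and their bounds are not logarithmic in $p$. The neighborhood selection of Bühlmann et al. (2014) assumes that each parent retains an additive effect. Azadkia and Chatterjee (2021) assume that every insufficient set can be improved by one variable. Gao and Aragam (2021) assume that some omitted parent is more informative than every nonparent. Lee et al. (2026) assume a higher-order form of faithfulness. We instead derive what screening needs from a condition on each mechanism separately.

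**Learning sparse functions.** For independent covariates, Joshi et al. (2024) characterize the statistical query exponent by a leap index that depends on the covariate law. Chandrasekaran and Klivans (2025) treat Boolean covariates from a randomly perturbed Markov random field of bounded degree. Bresler (2015) obtains nearly quadratic time for pairwise Ising models. The extremal order does not depend on the covariate law, and our guarantees hold in the worst case over graphs with hubs. To our knowledge, they are the first for nonadditive, nonparametric ANMs that combine $O(\log p)$ samples with a time exponent independent of $d$, without a faithfulness-type assumption.

**Other uses of extremes.** Conditioning on a large response is the idea behind the filtered PCA of Chen and Meka (2020) for polynomials of Gaussian inputs. Gnecco et al. (2021) use tail asymmetry to order linear models with heavy-tailed noise. Our counting lemma is in the spirit of Chang's (2002) bound on the large Fourier coefficients of a dense set. Our score is the variational form of Fisher information used in score matching (Hyvärinen, 2005), and its one-sided use follows Donoho (1988).

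## 3 Fisher Completion via Extremal Order

### 3.1 Local Fisher Information in Additive Noise Models

Let $G$ be a DAG on $V=[p]$, with $p\ge2$. Write $\mathrm{Pa}(i)$, $\mathrm{An}(i)$ and $\mathrm{Nd}(i)$ for the parents, ancestors and nondescendants of $i$, all excluding $i$. Consider

$$X_i=M_i+\varepsilon_i,\qquad M_i=f_i(X_{\mathrm{Pa}(i)}),$$

where $f_i$ is continuous and nonconstant in each argument. The errors are independent. Each has a positive $C^1$ density $\nu_i$, with score $s_i=\nu_i'/\nu_i$ and finite Fisher information $I_i^\varepsilon=\mathbb E\,s_i(\varepsilon_i)^2$.

The local Fisher information is $I_i(T)=\mathbb E\{\partial_{x_i}\log p(X_i\mid X_T)\}^2$. For $T\subseteq\mathrm{Nd}(i)$, Fubini's theorem shows that $p(\cdot\mid x_T)$ is absolutely continuous, with score $\mathbb E[s_i(\varepsilon_i)\mid X_i,X_T]$. Hence

$$I_i^\varepsilon-I_i(T)=\min_g\mathbb E\{s_i(\varepsilon_i)-g(X_i,X_T)\}^2.\tag{1}$$

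Kang et al. (2026, Theorem 1) prove that (1) vanishes exactly when $\mathrm{Pa}(i)\subseteq T$, and call such a set $T$ a *Fisher completion*.

A set $S$ is *ancestral* if it contains the ancestors of its nodes. Its sources are $\mathrm{Src}(S)=\{i\notin S:\mathrm{Pa}(i)\subseteq S\}$. For an indegree bound $d$, the FiCS ordering margin is

$$g_d(S)=\max_{j\in\mathrm{Src}(S)}I_j^\varepsilon-\max_{i\notin S\cup\mathrm{Src}(S)}\ \max_{T\subseteq S,\,|T|\le d}I_i(T).$$

A maximum over the empty set is $-\infty$. Throughout, a *box* is a product of compact intervals of positive length, and a *tuple* has distinct entries.

### 3.2 Extremal Order and Forward Completion

For $f:\mathbb R^k\to\mathbb R$ and a nonempty $B\subseteq[k]$, a *$B$-section* is a function $g=f(x_A,\cdot)$ obtained by fixing the coordinates in $A=[k]\setminus B$.

**Definition 1 (Extremal order).** A continuous $f$ has extremal order at most $r$ if, for every nonempty $B\subseteq[k]$, there are a $B$-section $g$, a set $K\subseteq B$ with $1\le|K|\le r$, and a box $J\subset\mathbb R^K$ such that at least one of $\sup g$ and $\inf g$ is not attained on $J\times\mathbb R^{B\setminus K}$.

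Only one section is required for each $B$, and the extrema may be infinite. Put $J^u=J\times[-u,u]^{B\setminus K}$. By compactness, for every $u>0$,

$$\sup g>\max_{J^u}g\qquad\text{or}\qquad\inf g<\min_{J^u}g.\tag{2}$$

A function of finite order is nonconstant in each argument. Conversely, a function that is nonconstant in each argument has order at most $k$: take $K=B$ and a small box on which $g<\sup g$. The order is usually much smaller.

**Proposition 1 (Order one is typical).** A continuous $f:\mathbb R^k\to\mathbb R$ has extremal order one in each of the following cases.

- (a) In each coordinate direction, $f$ is unbounded along some line. This includes every polynomial that depends on all its arguments.
- (b) $f$ is strictly monotone in each coordinate.
- (c) $f=\Psi(\sum_l g_l(x_l))$ or $f=\prod_l g_l(x_l)$, where $\Psi$ is strictly monotone and each $g_l$ is continuous and nonconstant.
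- (d) $f$ is nonconstant and has a finite limit at infinity.

Moreover, the functions of order one contain an open dense subset of the bounded continuous functions under the supremum norm.

Thus even the continuous parities $\prod_l\sin x_l$ and $\prod_l\tanh x_l$ have order one.

**Theorem 1 (Forward Fisher completion).** Suppose that $f_i$ has extremal order at most $r$ and that the characteristic function of $\nu_i$ vanishes on no interval. If $T\subseteq\mathrm{Nd}(i)$ omits a parent, then

$$I_i(T\cup K)>I_i(T)\quad\text{for some }K\subseteq\mathrm{Pa}(i)\setminus T\text{ with }|K|\le r.$$

For $r=1$, population forward selection among the nondescendants therefore stops only at a Fisher completion, whatever the rest of the model is. The theorem does not bound the number of proxies selected on the way. That requires a second idea.

### 3.3 Few Variables Can Avoid a Box

We now fix a model class. The graph is arbitrary apart from its indegree.

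**Assumption 1 (Mechanisms).** Fix $1\le r\le d$. For $0\le k\le d$, the class $\mathcal F_k\subset C(\mathbb R^k)$ is compact under locally uniform convergence, and its members have extremal order at most $r$. Each $f_i$ belongs to $\mathcal F=\bigcup_k\mathcal F_k$.

We may take $\mathcal F$ to be closed under permutations of the arguments.

**Assumption 2 (Noise).** Each $\nu_i$ belongs to a class $\mathcal N$ of positive $C^1$ densities whose square roots form a compact subset of the Sobolev space $H^1(\mathbb R)$. No characteristic function in $\mathcal N$ vanishes on an interval.

Gaussian, logistic and Student densities with scales in a compact subinterval of $(0,\infty)$ are examples. Under Assumption 2, $\mathcal N$ is uniformly bounded and compact in $L^1$, and Fisher information is continuous on it.

**Assumption 3 (Signal envelope).** For a fixed $b>0$, there are random variables $U_k\ge|M_k|$ with $\mathbb EU_k\le b$ and $\operatorname{Var}(\sum_{k\in W}U_k)\le b^2|W|$ for all $W\subseteq V$.

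If the mechanisms are bounded by $b$, this holds on every graph with $U_k=b$. It also covers mixtures of linear and nonlinear mechanisms. Suppose that $|f_k(x)|\le b_0+\sum_l a_{kl}|x_l|$, where $a\ge0$ is supported on the edges. If $(\mathrm{Id}-a)^{-1}$ has bounded row and column sums and the errors have bounded second moments, take $U=(\mathrm{Id}-a)^{-1}(b_0\mathbf 1+|\varepsilon|)$.

For an interval $J$, define

$$\theta(J,t)=\inf\{\mathbb P(m+\varepsilon\in J):|m|\le t,\ \varepsilon\sim\nu\in\mathcal N\}.$$

Compactness gives $\theta(J,t)>0$, and $\theta([-u,u],t)\to1$ as $u\to\infty$.

**Lemma 1 (Occupancy floor).** Under Assumptions 2 and 3, fix a box $J=J_1\times\dots\times J_\ell$. Every sufficiently small $c>0$, depending only on $(J,\mathcal N,b)$, has the following properties.

- (a) $c\le\theta(J_a,b)$ for all $a$, and $\mathbb P(X_K\in J)\ge c^\ell$ for every $\ell$-tuple $K$.
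- (b) For every random variable $0\le v\le\lambda$, any family of pairwise disjoint tuples satisfying
$$\mathbb Ev-c^{-\ell}\,\mathbb E[v\,1\{X_K\in J\}]\ge1$$
has at most $(\ell\lambda/c^\ell)^2$ members.

For $J=[-u,u]$, one can choose $c$ with these properties so that $c\to1$ as $u\to\infty$.

Call $c$ *admissible* for $J$ if it has these properties for $J$ and for all its coordinate projections. The bound in (b) is independent of $p$, although $v$ may be strongly associated with every variable.

## 4 Extremal Screening

### 4.1 Local Statistics

A *test* is a quadruple $\tau=(h,N,J,c)$. Here $h$ is a bounded function on $\mathbb R$, $N$ is a box of dimension less than $d$, $J=J_1\times\dots\times J_\ell$ is a box with $1\le\ell\le r$, and $c$ is admissible for $J$.

Take a target $i$, a tuple $A$ of length $\dim N$, and a tuple $K=(k_1,\dots,k_\ell)$. For $Q\subseteq[\ell]$, define the occupancy and the *deficit* by

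$$O_Q=c^{-|Q|}\,\mathbb E\Big[h(X_i)1\{X_A\in N\}\prod_{a\in Q}1\{X_{k_a}\in J_a\}\Big],\qquad D_\tau(i,A,K)=\min_{Q\subsetneq[\ell]}O_Q-O_{[\ell]}.$$

The indicator of $N$ equals one when $A$ is empty. For $\ell=1$, the deficit measures how far the weighted occupancy of $J$ falls below its floor.

A *dictionary* $\mathcal D$ is a finite set of pairs $(g,\varphi)$ with $g\in\mathcal F$ and $\varphi\in C_c^1(\mathbb R)$. The score of a tuple $T$ is

$$\widetilde I_i(T)=\max_{(g,\varphi)\in\mathcal D,\ g\in\mathcal F_{|T|}}\mathbb E\big[(-2\varphi'-\varphi^2)(X_i-g(X_T))\big].$$

Let $\widehat D$ and $\widehat I$ be the versions that replace expectations by averages over $n$ independent observations.

### 4.2 Algorithm

The inputs are a finite family $\mathcal T$ of tests, a dictionary, an integer $L$ and a tolerance $\Delta$. They depend on the model class but not on $p$ or the graph.

**Screen$(i,S)$.**

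1. Start a list $\mathcal A$ with the empty tuple.
2. For each $A\in\mathcal A$ and each $\tau\in\mathcal T$ with $\dim N=|A|$, scan the $\ell$-tuples $K$ in $S\setminus A$.
3. Keep $K$ if $\widehat D_\tau(i,A,K)\ge2$ and $K$ is disjoint from the tuples already kept in this scan. Stop the scan once $L$ tuples have been kept.
4. For each node $k$ of a kept tuple, append $(A,k)$ to $\mathcal A$. Return $\mathcal A$ when all its members have been processed.

**Parent rule.** Given a list $\mathcal A$ for node $i$, put $\widehat Q_i=\max_{T\in\mathcal A}\widehat I_i(T)$. Return a shortest $T\in\mathcal A$ with $\widehat I_i(T)\ge\widehat Q_i-\Delta/2$.

**Algorithm 1 (Source-first).** Start with $S=\varnothing$. Compute Screen$(i,S)$ for every $i\notin S$. Select a node maximizing $\widehat Q_i$, apply the parent rule to it, and add it to $S$. Repeat until $S=V$.

**Algorithm 2 (Order-free).** For each $i$, apply the parent rule to Screen$(i,V\setminus\{i\})$.

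### 4.3 Computational Complexity

We count arithmetic operations and evaluations of the finitely many input functions at unit cost. Every list has length at most

$$\Lambda=\sum_{t=0}^d(rL|\mathcal T|)^t,$$

which is independent of $p$. One call to Screen therefore costs $O(np^r)$.

In Algorithm 1, scan tuples in the order in which they become subsets of $S$. Enlarging $S$ then only extends each scan, so lists only grow and no statistic is computed twice. Both algorithms run in time $O(np^{r+1})$ and evaluate only $O(p)$ Fisher scores. For $r=1$, every statistic involves at most $d+1$ variables.

## 5 Statistical Guarantees of Extremal Screening

Unless stated otherwise, constants depend only on $(d,r,\mathcal F,\mathcal N,b)$. Fix $\delta\in(0,1)$.

### 5.1 Lists of Constant Length

**Theorem 2 (Sure screening).** Under Assumptions 1–3, there are $\mathcal T$, $L$ and $C$ with the following property. If $n\ge C\log(p/\delta)$, then with probability at least $1-\delta$, Screen$(i,S)$ contains an ordering of $\mathrm{Pa}(i)$, simultaneously for all $i$ and all $S$ with $\mathrm{Pa}(i)\subseteq S\subseteq\mathrm{Nd}(i)$.

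### 5.2 DAG Recovery under the Fisher Ordering Margin

The score needs to be accurate only at the true parent set. Elsewhere an upper bound suffices.

**Lemma 2 (One-sided scores).** Under Assumptions 1–3, there is $\Delta_0>0$ such that the following hold for every tuple $T$ in $\mathrm{Nd}(i)$ with $|T|\le d$.

- (a) For every dictionary, $\widetilde I_i(T)\le I_i(T)\le I_i^\varepsilon$.
- (b) For every dictionary, $\widetilde I_i(T)\le I_i^\varepsilon-\Delta_0$ if $T$ omits a parent.
- (c) For every $\zeta>0$, one dictionary gives $\widetilde I_i(T)\ge I_i^\varepsilon-\zeta$ throughout the class whenever $T$ is an ordering of $\mathrm{Pa}(i)$.

**Theorem 3 (Source-first recovery).** Under Assumptions 1–3, suppose that either

- (i) $g_d(S)\ge\Delta_{\rm ord}>0$ at every ancestral set with a remaining nonsource, or
- (ii) noise Fisher information is nonincreasing along every edge.

There are inputs and a constant $C$, depending also on $\Delta_{\rm ord}$ in case (i), with the following property. If $n\ge C\log(p/\delta)$, then Algorithm 1 returns $G$ with probability at least $1-\delta$, in time at most $Cnp^{r+1}$.

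### 5.3 DAG Recovery without an Ordering Margin

Call a noise law *light-tailed* if, for every $a>0$ and both signs,

$$\frac{\mathbb P(\pm\varepsilon>y+a)}{\mathbb P(\pm\varepsilon>y)}\longrightarrow0\qquad(y\to\infty).$$

Gaussian laws and finite Gaussian mixtures are examples. The next theorem assumes no relation between the noise laws at different nodes.

**Theorem 4 (Order-free recovery).** Under Assumptions 1 and 2, suppose that every $f\in\mathcal F$ is bounded by $b$ and every $\nu\in\mathcal N$ is light-tailed. There are inputs and constants $C,\eta>0$ such that, for $n=\lceil C\log(p/\delta)\rceil$, each statement below holds with probability at least $1-\delta$.

- (a) **One target.** Suppose that only node $i$ and a set $S\subseteq V\setminus\{i\}$ are observed. Every node appearing in Screen$(i,S)$ is an ancestor of $i$. If $\mathrm{Pa}(i)\subseteq S$, the parent rule returns $\mathrm{Pa}(i)$. The time is at most $Cnp^r$, and $p$ may be taken to be the number of observed variables.
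- (b) **Whole graph.** Algorithm 2 returns $G$ in time at most $Cnp^{r+1}$.
- (c) **Subquadratic time.** If $r=1$, a randomized implementation returns $G$ in time $O(p^{2-\eta}\log^C(p/\delta))$.

These constants come from finite covers. Quantitative hypotheses make the screening constants explicit and allow $d$ to grow.

**Proposition 2 (Explicit dependence on the indegree).** Fix positive $b,\beta,\gamma,R,\sigma_0,\sigma_1$. Let the errors be centered Gaussian with standard deviations in $[\sigma_0,\sigma_1]$. Let each mechanism $f$ have $k\le d$ arguments, be bounded by $b$, and be $\beta$-Lipschitz in the maximum norm. Suppose that for each nonempty $B\subseteq[k]$ there are $x^*\in[-R,R]^k$, $l\in B$ and an interval $J\subseteq[-R,R]$ of length $\gamma$ such that

$$f(x_A^*,x_B)\le f(x^*)-\gamma\quad\text{whenever }x_l\in J.$$

Then order-free screening, with $e^{O(d^2)}\log(p/\delta)$ samples and time $e^{O(d^3)}p^2\log(p/\delta)$, lists every parent set and only ancestors, with probability at least $1-\delta$. In particular, it yields a topological ordering.

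### 5.4 Optimality of the Exponent

A statistical query of tolerance $t$ returns the expectation of a chosen $[-1,1]$-valued function up to an error $t$ (Kearns, 1998). The procedure of Theorem 4(a) uses $O(p^r)$ such queries of constant tolerance.

**Proposition 3 (Matching lower bound).** Let $X_1,\dots,X_{p-1},\varepsilon_p$ be independent standard Gaussians, with distribution function $\Phi$. For an unknown $r$-subset $P\subseteq[p-1]$, let

$$X_p=\cos\Big(2\pi\sum_{k\in P}\Phi(X_k)\Big)+\varepsilon_p.$$

This model satisfies the hypotheses of Theorem 4 with extremal order exactly $r$. Any algorithm that finds $P$ with probability at least $1/2$ from queries of tolerance $t$ needs at least $e^{-4}t^2\{\tfrac12\binom{p-1}{r}-1\}$ queries.

The proof is the standard orthogonality argument for parities; see also Joshi et al. (2024).

## 6 Discussion

For continuous additive noise models, the exponent of structure learning is controlled by where the mechanisms attain their extremes. Subset search can be necessary only if, for some $B$, every $B$-section attains both its maximum and its minimum over every interval of every coordinate. Otherwise, at any fixed indegree, the graph is learned in nearly quadratic time or better under the conditions above.

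These are complexity results. The constants grow quickly with $d$, the inputs depend on the model class, and we make no claim about practical sample sizes. The exponent $r$ is optimal over classes of order $r$, although an individual model may be easier. Whether the dependence on $d$ can be made polynomial for natural nonadditive classes remains open.

## A Proofs of the Main Results

### A.1 Proof of Proposition 1

Fix $B$ and $l\in B$, and take $K=\{l\}$.

(a) Some $B$-section contains a line on which $f$ is unbounded. An infinite extremum is never attained.

(b) No section attains its supremum.

(c) For the sum, choose $J$ on which $g_l<\sup g_l$. At every point with $x_l\in J$, changing $x_l$ can increase the sum. One extremum of the section is therefore not attained there.

For the product, fix $x_A$ with nonzero factors. Continuity makes $|g_l|$ nonconstant, so choose $J$ on which $|g_l|<\sup|g_l|$. The section satisfies $|g|<\sup|g|$ whenever $x_l\in J$, and $\sup|g|$ is either $\sup g$ or $-\inf g$.

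(d) Choose a section through a point at which $f$ differs from its limit, and take $J$ far from the origin.

For the last claim, let $\mathcal U_B$ consist of the bounded continuous functions with a $B$-section $g$ and an interval $J$ such that $\sup_{x_l\in J}g<\sup g$. This set is open. Given $f$ and $\zeta>0$, choose a point within $\zeta/2$ of the supremum of a section. Add a compactly supported continuous bump of height $\zeta$ at that point. Any $J$ outside the projection of its support shows that the result lies in $\mathcal U_B$. Thus $\mathcal U_B$ is dense, and the finite intersection $\bigcap_B\mathcal U_B$ is open and dense. ∎

### A.2 Proof of Theorem 1

Integrating the joint density over the coordinates outside $W$ gives, at every point,

$$p_W(x_W)=\mathbb E\prod_{k\in W}\nu_k(x_k-M_k^x),\tag{3}$$

where $M_k^x$ is the signal of node $k$ when the variables in $W$ are set to $x_W$. Each $M_k^x$ is continuous in $x_W$, and finite Fisher information makes each $\nu_k$ bounded. Hence $p_W$ is positive and continuous.

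Put $A=\mathrm{Pa}(i)\cap T$ and $B=\mathrm{Pa}(i)\setminus T$. Suppose that $I_i(T\cup K')=I_i(T)$ for every $K'\subseteq B$ with $|K'|\le r$. The two conditional scores are nested projections of $s_i(\varepsilon_i)$ with equal norms, so they coincide. Integration in $x_i$ and normalization give $p(x_i\mid x_T,x_{K'})=p(x_i\mid x_T)$ almost everywhere. By continuity, this holds everywhere.

Take $x_A,g,K,J$ from Definition 1, and fix $x_T$ extending $x_A$. Let $\mathbb P'$ be the conditional law of $(X_B,X_i)$ given $x_T$, defined through (3). Under $\mathbb P'$, the vector $X_B$ has a positive density and $X_i=g(X_B)+\varepsilon_i$ with independent noise. Moreover, $X_i$ is independent of each $X_{K'}$.

Divide the joint characteristic function of $(X_i,X_{K'})$ by that of $\varepsilon_i$, which is nonzero on a dense set. By continuity, $g(X_B)$ is independent of each $X_{K'}$.

Choose $u$ such that $\sum_{l\in B\setminus K}\mathbb P'(|X_l|>u)<\mathbb P'(X_K\in J)$. By (2), the event $E=\{g(X_B)\notin g(J^u)\}$ has positive probability. Independence gives

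$$\mathbb P'(X_B\in J^u\mid E)\ge\mathbb P'(X_K\in J)-\sum_{l\in B\setminus K}\mathbb P'(|X_l|>u)>0.$$

This contradicts the definition of $E$. ∎

### A.3 Proof of Lemma 1

Let $K_1,\dots,K_q$ be disjoint $\ell$-tuples, and fix a topological order. Sort each tuple in that order, carrying its intervals along. Let $k_{j,a}$ be the $a$th node of $K_j$ after sorting, and let $Y_{j,a}$ indicate that this variable lies in its interval. Put

$$F_a=\frac1q\sum_j\prod_{a'\le a}Y_{j,a'},\qquad \bar U_a=\frac1q\sum_jU_{k_{j,a}},\qquad\vartheta(t)=\min_a\theta(J_a,t).$$

Let $P_{j,a}$ be the conditional expectation of $Y_{j,a}$ given all variables preceding $k_{j,a}$. For every $t>0$,

$$P_{j,a}\ge\vartheta(t)\,1\{|M_{k_{j,a}}|\le t\}\ge\vartheta(t)(1-U_{k_{j,a}}/t).$$

Consequently,

$$F_a\ge\vartheta(t)(F_{a-1}-\bar U_a/t)+R_a,\qquad R_a=\frac1q\sum_j(Y_{j,a}-P_{j,a})\prod_{a'<a}Y_{j,a'}.$$

The summands of $R_a$ are martingale differences at distinct nodes. Thus $\mathbb ER_a=0$ and $\|R_a\|_2\le1/(2\sqrt q)$.

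Set $\pi_0=1$ and $Z_0=0$. Choose $t_a\ge2b/\pi_{a-1}$ and define

$$\pi_a=\vartheta(t_a)\Big(\pi_{a-1}-\frac b{t_a}\Big)\in(0,1],\qquad Z_a=\vartheta(t_a)\Big(Z_{a-1}-\frac{\bar U_a-\mathbb E\bar U_a}{t_a}\Big)+R_a.$$

Assumption 3 gives $\mathbb E\bar U_a\le b$ and $\|\bar U_a-\mathbb E\bar U_a\|_2\le b/\sqrt q$. By induction,

$$F_a\ge\pi_a+Z_a,\qquad\mathbb EZ_a=0,\qquad\|Z_a\|_2\le a/\sqrt q.$$

Take any $c\le\vartheta(b)$ with $c^\ell\le\pi_\ell$. Taking expectations with $q=1$ proves (a). If all $q$ tuples satisfy the inequality in (b), then

$$c^\ell(\mathbb Ev-1)\ge\mathbb E[vF_\ell]\ge c^\ell\,\mathbb Ev-\lambda\ell/\sqrt q,$$

so $q\le(\ell\lambda/c^\ell)^2$.

For $J=[-u,u]$, we may take $c=\theta([-u,u],t)(1-b/t)$ for any $t\ge2b$. Choosing first $t$ and then $u$ large makes $c$ arbitrarily close to one. ∎

### A.4 Proof of Theorem 2

The signal $M_i$ is unobserved, so we first construct a function of $X_i$ that detects its level. The construction uses the duality argument behind Wiener's theorem on translates.

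**Lemma 3 (Level detector).** Fix $\nu^0\in\mathcal N$, levels $m_0<m_1<m_2$, and $\zeta>0$. There is a bounded $h$ such that, for every $\nu$ near $\nu^0$, the function $H(m)=\int h(m+e)\nu(e)\,de$ satisfies

$$H\ge0\text{ on }\mathbb R,\qquad H\le\zeta\text{ on }(-\infty,m_0],\qquad H\ge1\text{ on }[m_1,m_2].$$

If $\nu^0$ is light-tailed, $h$ can be a positive multiple of the indicator of a half-line.

*Proof.* At $\nu^0$, the map $h\mapsto H$ on $C_0(\mathbb R)$ has dense range. Indeed, a finite signed measure $\mu$ annihilating the range satisfies $\mu*\nu^0=0$. Its Fourier transform then vanishes on a dense set, so $\mu=0$, and the Hahn–Banach theorem applies.

Choose a nonnegative $\psi\in C_c(\mathbb R)$ that vanishes on $(-\infty,m_0]$ and equals one on $[m_1,m_2]$. Choose $h_0$ whose image is uniformly within $\zeta/4$ of $\psi$. For $\nu$ near $\nu^0$ in $L^1$, its image is within $\zeta/2$. Then $h=h_0+\zeta/2$ gives $\psi\le H\le\psi+\zeta$.

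In the light-tailed case, take $h(y)=2\cdot1\{y>y_0\}/\mathbb P_{\nu^0}(m_1+\varepsilon>y_0)$. At $\nu^0$ we have $H(m_1)=2$, and $H(m_0)\le\zeta/2$ for large $y_0$. The required inequalities at $m_0$ and $m_1$ persist near $\nu^0$, and $H$ is increasing. ∎

**Lemma 4 (Finite witness family).** Under Assumptions 1–3, there are a finite $\mathcal T$ and an integer $L$ with the following property. For every model, node $i$ and tuple $A$ forming a proper subset of $\mathrm{Pa}(i)$, some $\tau\in\mathcal T$ satisfies:

- (a) $D_\tau(i,A,K)\ge3$ for some tuple $K$ in $\mathrm{Pa}(i)\setminus A$.
- (b) Every family of disjoint tuples in $\mathrm{Nd}(i)$ with $D_\tau(i,A,\cdot)\ge1$ has fewer than $L$ members.

If all laws in $\mathcal N$ are light-tailed, every $h$ can be a positive multiple of a half-line indicator. Then (b) holds for every test, every $(i,A)$ and all tuples in $V$.

*Proof.* Fix $f^0\in\mathcal F_k$, $\nu^0\in\mathcal N$ and a length $|A|<k$. Identify $A$ with the first arguments of $f^0$, and let $B$ be the rest. We construct finitely many tests that serve all $(f_i,\nu_i)$ near $(f^0,\nu^0)$. Compactness then gives $\mathcal T$.

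*Choice of the tests.* Take $x_A,K,J$ from Definition 1 for $f^0$, and put $\ell=|K|$. By symmetry, assume that the supremum is not attained on $J\times\mathbb R^{B\setminus K}$. Let $c$ be admissible for $J$ and put $\kappa=c^\ell$. Choose $u$ so that $[-u,u]$ has an admissible constant $c'\ge1-\kappa/(8d)$.

By (2) and continuity, there are boxes $N\ni x_A$ and $N'\subset\mathbb R^B$, and levels $m_0<m_1<m_2$, such that

$$f<m_0\text{ on }N\times J^u,\qquad m_1<f<m_2\text{ on }N\times N'$$

for every $f$ near $f^0$. Lemma 1(a) gives $\mathbb P(X_A\in N,X_B\in N')\ge\alpha>0$ uniformly over the class.

Take $h$ from Lemma 3 with $\zeta=\alpha\kappa/4$, and put $v=H(M_i)1\{X_A\in N\}$. The error $\varepsilon_i$ is independent of the nondescendants of $i$. For tuples in $\mathrm{Nd}(i)$, we may therefore replace $h(X_i)1\{X_A\in N\}$ by $v$ in every occupancy. Furthermore,

$$0\le v\le\|h\|_\infty,\qquad\mathbb Ev\ge\alpha,\qquad\mathbb E[v\,1\{X_B\in J^u\}]\le\zeta\le\kappa\,\mathbb Ev/4.\tag{4}$$

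Use the test $(h,N,[-u,u],c')$ and the tests $(h,N,J_Q,c)$ for all coordinate projections $J_Q$, $\varnothing\ne Q\subseteq[\ell]$.

*Some omitted parents have a deficit.* Put $\gamma=\alpha\kappa/(8d)$.

Suppose first that $\mathbb E[v\,1\{X_K\in J\}]\le\kappa\,\mathbb Ev/2$. Then $O_{[\ell]}\le O_\varnothing-\alpha/2$. Let $Q$ minimize $O_Q+\gamma|Q|$. Since $\gamma\ell<\alpha/2$, the set $Q$ is nonempty. Minimality gives $O_{Q'}-O_Q\ge\gamma$ for all $Q'\subsetneq Q$. The subtuple of $K$ indexed by $Q$ thus has deficit at least $\gamma$ for the test with box $J_Q$.

Otherwise, (4) and a union bound give some $l\in B\setminus K$ with $\mathbb E[v\,1\{|X_l|>u\}]\ge\kappa\,\mathbb Ev/(4d)$. Its deficit for the test with interval $[-u,u]$ is at least

$$\mathbb Ev\Big(1-\frac{1-\kappa/(4d)}{c'}\Big)\ge\frac{\kappa\,\mathbb Ev}{8d}\ge\gamma.$$

Multiplying $h$ by $3/\gamma$ proves (a).

*Few tuples have a deficit.* Once the finite family is fixed, choose $L$ larger than $(\ell\|h\|_\infty/c^\ell)^2$ for all its tests. Since $D\le O_\varnothing-O_{[\ell]}$, part (b) follows from Lemma 1(b) applied to the rescaled $v$. If $h\ge0$, apply Lemma 1(b) directly to $h(X_i)1\{X_A\in N\}$. This needs no restriction on $i$, $A$ or the tuples. ∎

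*Proof of Theorem 2.* There are at most $|\mathcal T|2^rp^{d+r}$ occupancies, each the mean of a uniformly bounded variable. By Hoeffding's inequality, for $n\ge C\log(p/\delta)$, the event

$$\mathcal E=\{|\widehat D_\tau(i,A,K)-D_\tau(i,A,K)|\le\tfrac12\text{ for all }\tau,i,A,K\}$$

has probability at least $1-\delta/3$. Work on $\mathcal E$.

Suppose that the list contains a tuple $A$ forming a proper subset of $\mathrm{Pa}(i)$. Take $\tau$ and $K$ from Lemma 4. Every tuple kept in this scan has deficit at least one, so the cap $L$ is never reached.

Since $\widehat D_\tau(i,A,K)\ge2$, the tuple $K$ is either kept or meets a kept tuple. In both cases $(A,k)$ is appended for some omitted parent $k$. Induction from the empty tuple proves the theorem. ∎

### A.5 Proof of Lemma 2

Let $R=X_i-g(X_T)$. Integration by parts in $\varepsilon_i$ gives

$$\mathbb E[-2\varphi'(R)-\varphi(R)^2]=I_i^\varepsilon-\mathbb E\{s_i(\varepsilon_i)-\varphi(R)\}^2.\tag{5}$$

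Together with (1), this proves (a).

*Part (b).* Put $W=\mathrm{Pa}(i)\cup T$ and $F(x_W)=f_i(x_{\mathrm{Pa}(i)})-g(x_T)$, so that $R=F(X_W)+\varepsilon_i$. The function $F$ is nonconstant because $T$ omits a parent. There are finitely many overlap patterns between the two argument lists, and for each pattern the possible functions $F$ form a compact family.

For any one $F$, choose boxes $N_1,N_2$ and constants $\gamma_1,\gamma_2$ such that

$$0<\gamma_1<F(x)-F(x')<\gamma_2\qquad(x\in N_1,\ x'\in N_2).$$

These inequalities persist near $F$. By a finite cover and Lemma 1(a), we may choose $\gamma_1$ and $\gamma_2$ uniformly, with both boxes having probability at least a common $\alpha>0$.

Write $\nu=\nu_i$, $\xi_m(y)=\sqrt{\nu(y-m)}$ and

$$e(m)=\int\nu(y-m)\{s_i(y-m)-\varphi(y)\}^2dy.$$

The last term of (5) equals $\mathbb E\,e(F(X_W))$. Use $(x-z)^2+(y-z)^2\ge(x-y)^2/2$ and $\min\{\xi_m^2,\xi_{\tilde m}^2\}\ge\xi_m^2\xi_{\tilde m}^2/\|\nu\|_\infty$ to obtain

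$$e(m)+e(\tilde m)\ge\frac{2}{\|\nu\|_\infty}\,\|\xi_m'\xi_{\tilde m}-\xi_m\xi_{\tilde m}'\|_2^2.\tag{6}$$

The right side is positive for $m\ne\tilde m$. Otherwise $\xi_m/\xi_{\tilde m}$ would be constant, and normalization would make the density $\nu$ periodic. It is also continuous in $\sqrt\nu\in H^1$ and in $m-\tilde m$, because $H^1(\mathbb R)$ embeds in $L^\infty$. It therefore has a positive minimum $\omega$ over $\nu\in\mathcal N$ and $m-\tilde m\in[\gamma_1,\gamma_2]$.

The two boxes are disjoint. Averaging (6) over the conditional laws of $F(X_W)$ on them gives $\mathbb E\,e(F(X_W))\ge\alpha\omega=:\Delta_0$.

*Part (c).* Fix $(f^0,\nu^0)$. Choose $\varphi\in C_c^1$ within squared $L^2(\nu^0)$ distance $\zeta/2$ of the score of $\nu^0$, and use the pair $(f^0,\varphi)$. The function $\chi=-2\varphi'-\varphi^2$ is bounded and uniformly continuous.

Assumptions 2 and 3 make the variables $X_k$ uniformly tight. Hence, as $(f_i,\nu_i)\to(f^0,\nu^0)$,

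$$\mathbb E\,\chi\big(\varepsilon_i+(f_i-f^0)(X_T)\big)\longrightarrow\int\chi\,\nu^0$$

uniformly over the rest of the model. By (5), this limit is within $\zeta/2$ of the Fisher information of $\nu^0$. Continuity of Fisher information gives (c) on a neighborhood of $(f^0,\nu^0)$. A finite cover supplies the dictionary. ∎

### A.6 Proof of Theorem 3

Put $\Delta=\min\{\Delta_0,\Delta_{\rm ord}\}$ in case (i) and $\Delta=\Delta_0$ in case (ii). Take the dictionary of Lemma 2(c) with $\zeta=\Delta/8$. By Hoeffding's inequality, with probability at least $1-\delta/3$, all empirical scores are within $\Delta/8$ of their population values. Work on this event and on $\mathcal E$.

*Parent rule.* Suppose that a list contains an ordering of $\mathrm{Pa}(i)$ and involves only nondescendants. By Lemma 2, that ordering has empirical score at least $I_i^\varepsilon-\Delta/4$, and

$$I_i^\varepsilon-\Delta/4\le\widehat Q_i\le I_i^\varepsilon+\Delta/8.$$

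The parent set therefore passes the threshold $\widehat Q_i-\Delta/2$. A tuple omitting a parent has empirical score at most $I_i^\varepsilon-7\Delta/8$, so it fails. Hence every shortest passing tuple is an ordering of $\mathrm{Pa}(i)$.

*Ordering.* Suppose that $S$ is ancestral, so that $S\subseteq\mathrm{Nd}(i)$ for every $i\notin S$. Put $I^*=\max_{j\in\mathrm{Src}(S)}I_j^\varepsilon$. By Theorem 2, some source has $\widehat Q_j\ge I^*-\Delta/4$.

Every tuple listed for a nonsource $i$ satisfies $\widetilde I_i(T)\le I^*-\Delta$. In case (i), this follows from Lemma 2(a). In case (ii), $i$ has an ancestor in $\mathrm{Src}(S)$, so $I_i^\varepsilon\le I^*$ and Lemma 2(b) applies. Thus $\widehat Q_i\le I^*-7\Delta/8$.

The algorithm therefore selects a source and returns its parents, and $S$ remains ancestral. Induction proves recovery, and Section 4.3 gives the running time. ∎

### A.7 Proof of Theorem 4

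Assumption 3 holds with $U_k=b$. Use the nonnegative tests of Lemma 4 and the parent rule of Section A.6 with $\Delta=\Delta_0$. Work on the same two events. Their union bounds involve only observed variables.

*Parts (a) and (b).* Let $W=\mathrm{An}(i)\cup\{i\}$ and suppose that $A\subseteq W$. For a tuple $K$, put $Q=\{a:k_a\in W\}$. Choose a topological order that lists $W$ first.

Given its predecessors, each $X_{k_a}$ lies in $J_a$ with probability at least $\theta(J_a,b)\ge c$. Successive conditioning gives

$$\mathbb P(X_{k_a}\in J_a\text{ for all }a\notin Q\mid X_W)\ge c^{\ell-|Q|}.$$

The remaining factors in $O_{[\ell]}$ are nonnegative functions of $X_W$, so $O_{[\ell]}\ge O_Q$. If $K$ contains a node outside $W$, then $Q\ne[\ell]$ and $D_\tau(i,A,K)\le0$. Such a tuple is not kept on $\mathcal E$. By induction, the list involves only ancestors.

Lemma 4(b) now holds for all tuples. The proof of Theorem 2 therefore applies to every pool containing $\mathrm{Pa}(i)$, including pools with descendants. The parent rule is correct by Section A.6. This proves (a) and (b).

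*Part (c).* We use the following consequence of locality-sensitive hashing (Har-Peled et al., 2012), obtained by trying every integer radius. For each $\epsilon>0$ there is $\rho<1$ such that $q$ points of $\{0,1\}^m$ can be preprocessed in time $q^{1+\rho}(m\log 2q)^{O(1)}$. Any fixed query then returns a $(1+\epsilon)$-approximate Hamming nearest neighbor with probability at least $2/3$, in time $q^\rho(m\log 2q)^{O(1)}$.

Fix a test with $h=\lambda1_E$. Let $z_k\in\{0,1\}^n$ record the observations with $X_k\in J$. For a pair $(i,A)$, let $w\in\{0,1\}^n$ record those with $X_i\in E$ and $X_A\in N$. The Hamming distance between $(z_k,z_k)$ and $(\mathbf 0,\mathbf 1-w)$ is

$$n-|w|+2\langle w,z_k\rangle=n+(2c-1)|w|-\frac{2cn}{\lambda}\widehat D_\tau(i,A,k).$$

All distances are at most $2n$. With $\epsilon=c/(2\lambda)$, an approximate nearest neighbor therefore has empirical deficit within $1/2$ of the maximum.

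Partition $V$ recursively into a balanced binary tree of blocks, and build a data structure for each block and test. Given $(i,A,\tau)$, start at the root. Enter a block only if its query returns a node with $\widehat D\ge3/2$.

Every block containing a node with $\widehat D\ge2$ is entered. Every entered block contains a node with $D\ge1$, and Lemma 4 allows fewer than $L$ such nodes. Thus $O(L\log p)$ queries find exactly the nodes with $\widehat D\ge2$. Discarding $A\cup\{i\}$ reproduces the scan.

A correct run processes $O(p)$ triples $(i,A,\tau)$, which are determined by the data. Use $O(\log(p/\delta))$ independent copies of each structure and retain the best answer. A union bound over these triples and all blocks bounds the failure probability by $\delta/3$. Preprocessing and queries take time $O(p^{1+\rho}\log^C(p/\delta))$, where $\rho<1$ is the largest exponent over the tests. Put $\eta=1-\rho$. ∎

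### A.8 Proof of Proposition 2

Partition $[-R,R]$ into equal intervals of length at most $\min\{\gamma/2,\gamma/(8\beta)\}$. Choose $c$ admissible for all of them. It does not depend on $d$.

Given $B$, let $N\times N'$ be a grid cube containing $x^*$, and shrink $J$ to a grid interval. Then $f\ge f(x^*)-\gamma/8$ on $N\times N'$. Also, $f\le f(x^*)-7\gamma/8$ when $x_A\in N$ and $x_l\in J$. Some integer multiple $m$ of $\gamma/4$, with $|m|\le b+\gamma$, therefore satisfies $f\ge m$ on the first set and $f\le m-\gamma/2$ on the second. The first set has probability at least $c^d$, by successive conditioning.

Take $h(y)=\lambda1\{y>m+y_0\}$. The Gaussian density gives

$$\mathbb P(\varepsilon_i>y_0+\gamma/2)\le e^{-\gamma y_0/(2\sigma_1^2)}\,\mathbb P(\varepsilon_i>y_0).$$

Choose $y_0=O(d)$ so that the exponential factor is at most $c^{d+1}/2$. The deficit of node $l$ is then at least $\lambda c^d\,\mathbb P(\varepsilon_i>y_0)/2$. This is at least three for some $\lambda=e^{O(d^2)}$.

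Ranging over $N$, $J$ and $m$ gives $e^{O(d)}$ nonnegative tests. By Lemma 1(b), they satisfy the conclusion of Lemma 4 with $L=e^{O(d^2)}$, so $\Lambda=e^{O(d^3)}$. Hoeffding's inequality gives $\mathcal E$ with $n=e^{O(d^2)}\log(p/\delta)$.

The screening argument of Section A.7 now applies. Directing every listed node toward its target gives a graph with the same transitive closure as $G$. ∎

### A.9 Proof of Proposition 3

The mechanism is bounded and nonconstant in each of its $r$ arguments, so its order is at most $r$. If between one and $r-1$ coordinates are restricted to a box, the sum $\sum_k\Phi(x_k)$ still ranges over an interval of length greater than one. Both extrema are then attained, so the order is exactly $r$.

Let $\Theta_P=\sum_{k\in P}\Phi(X_k)\bmod1$. These variables are uniform and pairwise independent, because $P\setminus P'$ is nonempty for distinct $r$-subsets. Let $k(y\mid\theta)$ be the $N(\cos2\pi\theta,1)$ density, and put $\bar k(y)=\int_0^1k(y\mid\theta)\,d\theta$.

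Let $\mathbb P_0$ give $X_p$ the density $\bar k$, independently of the other variables. The likelihood ratio of model $P$ is $\mathcal L_P=k(X_p\mid\Theta_P)/\bar k(X_p)$. Pairwise independence makes the functions $\mathcal L_P-1$ orthogonal in $L^2(\mathbb P_0)$. Jensen's inequality gives

$$\mathbb E_0\mathcal L_P^2\le\int_0^1\!\!\int_0^1\!\!\int\frac{k(y\mid\theta)^2}{k(y\mid\theta')}\,dy\,d\theta\,d\theta'\le e^4.$$

By Bessel's inequality, the expectation of a $[-1,1]$-valued query differs from its value under $\mathbb P_0$ by more than $t$ for at most $e^4/t^2$ sets $P$.

Let the oracle return the $\mathbb P_0$ value whenever that answer is valid. Fix the random seed of an algorithm that makes $q$ queries. Apart from at most $qe^4/t^2$ sets, every $P$ produces the same transcript and hence the same output. Averaging over the seed and a uniform $P$ bounds the success probability by $(qe^4/t^2+1)/\binom{p-1}{r}$. This is at least $1/2$ only if $q$ satisfies the stated bound. ∎
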